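# A Short Proof of Regularity for the Facially Reduced Semidefinite Relaxation of the Minimum Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Pong, Sun and Wolkowicz studied a semidefinite programming, **SDP**, relaxation of the minimum cut problem, **MC**, with $k\ge 3$ nonempty sets of prescribed sizes. They proved that, after facial reduction, **FR**, a restricted gangster constraint implies all the other equations and has an onto constraint map. They also gave explicit primal and dual Slater points. We give a short, self-contained proof of this whole theorem. The gangster blocks that are left out form the edges of a small graph, and one square incidence matrix of this graph is nonsingular. That matrix shows that the omitted equations are redundant, and its transpose shows that the retained equations are independent.

**Key Words:** Semidefinite relaxation, min-cut, graph partitioning, facial reduction, gangster constraint, Robinson regularity.

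**AMS Subject Classification:** 05C70, 90C22, 90C27

## 1 Introduction

In the min-cut problem, **MC**, the $n$ vertices of a graph are distributed among $k$ sets of sizes $m_1,\dots,m_k$, and one pays for each edge that joins two of the first $k-1$ sets; see [7]. Its lifted **SDP** relaxation has many dependent equations and no positive definite feasible point. The main theorem of Li, Pong, Sun and Wolkowicz [5, Theorem 2.13] removes both defects. It combines **FR** [1] with a carefully chosen *gangster constraint*, i.e., a constraint that fixes selected entries of the matrix variable. Their doubly nonnegative relaxation and splitting method are built on this theorem. (All numbering and comparisons for [5] refer to the preprint of 22 October 2019.)

The approach originates in work on the quadratic assignment problem, **QAP**, [9] and on graph partitioning [8]. The basis for the face, the barycenter and the primal Slater point used below are due to Wolkowicz and Zhao [8]. Further constraints were shown to be redundant in [6, Theorem 5.1]. The gangster sets that accommodate sizes $m_i=1$, and the matching dual point, are from [5]. For **QAP**, see also [3] for a later derivation of the relaxation, and [4] for the related description of the affine hull of the **QAP** polytope. We know of no proof of the full theorem other than that in [5].

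### 1.1 Main Contributions

We prove every assertion of [5, Theorem 2.13], with the same index set and the same Slater points; see Theorem 2.6. Only elementary linear algebra is assumed.

The main simplification concerns the restricted gangster set. In [5], independence of its equations is obtained by block elimination in four cases (Lemma 2.7, Proposition 2.8 and Theorem 2.9 there). A separate argument in three cases recovers the omitted equations (Theorem 2.11 there). Here each of these two tasks is reduced, without cases, to one scalar identity. The two resulting linear systems are transposes of each other, so a single short lemma settles both.

The rest of the proof in [5] quotes [6, Theorem 5.1] and [8, Theorems 3.1 and 4.1]. We prove what is needed directly from row and column sums. Dual strict feasibility is reduced to one inequality for vectors in $\mathbb R^k$. Cases occur only in this inequality and in the lemma, where the objects in the statement are themselves defined by cases.

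The individual tools are known. The identities (2.3) are essentially [8, Lemma 4.1]. Passing to the adjoint to prove the onto property, and the Cauchy–Schwarz step for the dual point, follow [5]. Our test matrices are the standard $2\times2$ moves on tables with fixed margins, e.g., [2]. Lemma 2.2 is an instance of the classical nonsingularity of incidence matrices of rooted trees and of connected graphs whose only cycle is odd. The contribution is the reduction of both gangster statements to this one fact.

#### 1.1.1 Outline

Section 2.1 sets up the relaxation. Section 2.2 contains the incidence matrix argument, and Section 2.3 states and proves the theorem. We conclude in Section 3.

### 1.2 Preliminaries

Throughout, $k\ge3$, the vector $m=(m_1,\dots,m_k)^T$ has positive integer entries, and $n=\sum_i m_i\ge 3$. We write $e$, $E$ and $I$ for the all ones vector, the all ones matrix and the identity, and put $M=\operatorname{Diag}(m)$. The letters $u,v$ denote vertices, and $i,j$ denote elements of $\mathcal K=\{1,\dots,k\}$. With $A$ the adjacency matrix of the graph,

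$$
\operatorname{cut}(m)=\min_{X\in\mathcal M_m}\tfrac12\operatorname{trace}AXBX^T,\qquad
B=\begin{bmatrix}E_{k-1}-I_{k-1}&0\\0&0\end{bmatrix},
$$

where $\mathcal M_m=\{X\in\{0,1\}^{n\times k}:Xe=e,\ X^Te=m\}$ is the set of partition matrices.

We stack columns to form $\operatorname{vec}X$, so that $(P\otimes C)\operatorname{vec}X=\operatorname{vec}(CXP^T)$. The coordinates of $(x_0;\operatorname{vec}X)\in\mathbb R^{nk+1}$ are labelled $0$ and $ui$, and $e_0$ is the unit vector for coordinate $0$. Thus, for a symmetric matrix $Y\in\mathbb S^{nk+1}$, the number $Y_{ui,vj}$ is entry $(u,v)$ of block $(i,j)$.

Let
$$V_p=\begin{bmatrix}I_{p-1}\\-e^T\end{bmatrix}\in\mathbb R^{p\times(p-1)}.$$
Then

$$
Z\longmapsto V_pZV_q^T=\begin{bmatrix}Z&-Ze\\-e^TZ&e^TZe\end{bmatrix}\tag{1.1}
$$

is a bijection from $\mathbb R^{(p-1)\times(q-1)}$ onto the $p\times q$ matrices with zero row and column sums. Its inverse deletes the last row and column.

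## 2 SDP relaxation of MC

### 2.1 SDP constraints

#### 2.1.1 Facial reduction

Put

$$
y=\frac1n\,m\otimes e\in\mathbb R^{nk},\qquad
\widetilde V=\begin{bmatrix}1&0\\y&V_k\otimes V_n\end{bmatrix},\qquad
L_A=\begin{bmatrix}0&0\\0&B\otimes A\end{bmatrix}.
$$

We have

$$
\widetilde V\,(x_0;\operatorname{vec}Z)=\Big(x_0;\ \operatorname{vec}\big(\tfrac{x_0}{n}em^T+V_nZV_k^T\big)\Big),\tag{2.1}
$$

so (1.1) gives

$$
\operatorname{Range}\widetilde V=\mathcal L:=\{(x_0;\operatorname{vec}X):Xe=x_0e,\ X^Te=x_0m\}.\tag{2.2}
$$

From now on, $R$ ranges over $\mathbb S^{(n-1)(k-1)+1}$. Each row of $Y=\widetilde VR\widetilde V^T$ lies in $\mathcal L$. Hence, for every row index $p$, including $p=0$,

$$
\sum_jY_{p,vj}=Y_{p,0}\quad\forall v,\qquad\qquad
\sum_vY_{p,vj}=m_jY_{p,0}\quad\forall j.\tag{2.3}
$$

#### 2.1.2 Gangster constraints

We identify the positions $(p,q)$ and $(q,p)$ of a symmetric matrix. For a set $\Omega$ of positions, let $\mathcal G_\Omega(Y)=(Y_{pq})_{(p,q)\in\Omega}$ and $\widehat\Omega=\Omega\cup\{(0,0)\}$. The adjoint $\mathcal G^*_\Omega(w)$ is the symmetric matrix of the quadratic form $\sum_{(p,q)\in\Omega}w_{pq}\xi_p\xi_q$. In particular, its off-diagonal entries on $\Omega$ are $w_{pq}/2$.

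**Definition 2.1** ([5, Definition 2.4], restated)**.** *Let $\mathcal I=\{i\in\mathcal K:m_i=1\}$. The gangster set is*

$$
J_0=\{(ui,uj):i\ne j\}\ \cup\ \{(ui,vi):u\neq v,\ i\in\mathcal I\}.
$$

*Let $\mathcal F$ consist of the pairs $\{i,k\}$ with $i\in\mathcal I\setminus\{k\}$, together with*

- *no further pair, if $k\notin\mathcal I$;*
- *the pair $\{j_0,k\}$, for an arbitrary fixed $j_0\in\mathcal K\setminus\mathcal I$, if $k\in\mathcal I\ne\mathcal K$;*
- *the pair $\{k-2,k-1\}$, if $\mathcal I=\mathcal K$.*

*The restricted gangster set is $J_{\mathcal I}=J_0\setminus\{(ui,uj):\{i,j\}\in\mathcal F,\ 1\le u\le n\}$.*

The first case includes $\mathcal I=\emptyset$, where $J_{\mathcal I}=J_0$.

#### 2.1.3 Arrow and block constraints

The constraint $\operatorname{arrow}(Y)=e_0$ means that $Y_{00}=1$ and $Y_{ui,ui}=Y_{ui,0}$ for all $u,i$. The three block maps are

$$
\mathcal D_t(Y)_{ij}=\sum_uY_{ui,uj},\qquad
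\mathcal D_d(Y)_u=\sum_iY_{ui,ui},\qquad
\mathcal D_o(Y)_{ij}=\sum_{u\ne v}Y_{ui,vj}.
$$

With $Y$ abbreviating $\widetilde VR\widetilde V^T$, the facially reduced relaxation [5, (2.21)] is

$$
\begin{array}{rl}
p^*_{\mathbf{SDP}}=\min&\frac12\operatorname{trace}(\widetilde V^TL_A\widetilde V)R\\
\text{s.t.}&\operatorname{arrow}(Y)=e_0,\quad \mathcal G_{\widehat J_0}(Y)=\mathcal G_{\widehat J_0}(e_0e_0^T)\\
&\mathcal D_t(Y)=M,\quad\mathcal D_d(Y)=e,\quad\mathcal D_o(Y)=mm^T-M\\
&R\succeq0.
\end{array}\tag{2.4}
$$

The unreduced model [5, (2.16)] instead requires $Y\succeq0$ to be orthogonal to the matrices of the forms $\|Xe-x_0e\|^2$ and $\|X^Te-x_0m\|^2$. If $Y$ is written as a sum of matrices $\xi\xi^T$, this says that each $\xi$ lies in $\mathcal L$. By (2.2), the two models therefore have the same feasible matrices $Y$.

### 2.2 Gangster sets $J_{\mathcal I}$ and $J_0$

View $\mathcal F$ as the edge set of a graph on $\mathcal K$. Let $N\in\{0,1\}^{\mathcal I\times\mathcal F}$ be its incidence matrix restricted to the rows in $\mathcal I$, so that $N_{if}=1$ exactly when $i\in f$. We extend each $b\in\mathbb R^{\mathcal I}$ by zero to $\mathcal K$. Then $(N^Tb)_{\{i,j\}}=b_i+b_j$.

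**Lemma 2.2.** *The matrix $N$ is square, and both $N$ and $N^T$ have zero nullspace.*

*Proof.* Definition 2.1 gives $|\mathcal F|=|\mathcal I|$, so it is enough to treat $N^T$. Let $N^Tb=0$. Then $b_i=-b_k$ for all $i\in\mathcal I\setminus\{k\}$, and we need only show that $b_k=0$. In the three cases of Definition 2.1 this follows, respectively, from $k\notin\mathcal I$, from $b_k=-b_{j_0}=0$, and from $0=b_{k-2}+b_{k-1}=-2b_k$. □

We use $N$ to recover the omitted equations.

**Proposition 2.3.** *If $Y=\widetilde VR\widetilde V^T$ and $\mathcal G_{J_{\mathcal I}}(Y)=0$, then $\mathcal G_{J_0}(Y)=0$.*

*Proof.* Fix $u$, and put $z_{\{i,j\}}=Y_{ui,uj}$ for $\{i,j\}\in\mathcal F$. For $i\in\mathcal I$, both $\sum_jY_{ui,uj}$ and $\sum_vY_{ui,vi}$ equal $Y_{ui,0}$, by (2.3). Cancelling their common term gives

$$
\sum_{j\ne i}Y_{ui,uj}=\sum_{v\ne u}Y_{ui,vi},\qquad i\in\mathcal I.\tag{2.5}
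$$

Since $Y$ vanishes on $J_{\mathcal I}$, the left side is $(Nz)_i$ and the right side is $0$. Lemma 2.2 yields $z=0$. □

We use $N^T$ to show that the retained equations are independent.

**Proposition 2.4.** *The linear map $R\mapsto\mathcal G_{\widehat J_{\mathcal I}}(\widetilde VR\widetilde V^T)$ is onto $\mathbb R^{|J_{\mathcal I}|+1}$.*

*Proof.* We show that the adjoint is injective. Let $\widetilde V^T\mathcal G^*_{\widehat J_{\mathcal I}}(w)\widetilde V=0$. Then the quadratic form

$$
\varphi(x_0,X)=w_{00}x_0^2+\sum_u\sum_{i<j}a^u_{ij}X_{ui}X_{uj}+\sum_i\sum_{u<v}b^{uv}_iX_{ui}X_{vi}
$$

vanishes on $\mathcal L$. Here the coefficients $a$ and $b$ are the remaining entries of $w$, completed by $a^u_{ij}=0$ for $\{i,j\}\in\mathcal F$ and $b^{uv}_i=0$ for $i\notin\mathcal I$.

Given $u<v$ and $i<j$, let $X_{ui}=X_{vj}=1$ and $X_{uj}=X_{vi}=-1$, with all other entries zero. Then $(0;\operatorname{vec}X)\in\mathcal L$, and $\varphi(0,X)=0$ reads

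$$
a^u_{ij}+a^v_{ij}+b^{uv}_i+b^{uv}_j=0.\tag{2.6}
$$

The equations (2.6) with $\{i,j\}\in\mathcal F$ say that $N^Tb^{uv}=0$. Hence $b^{uv}=0$ for all $u<v$, by Lemma 2.2. Now (2.6) says that any two of the $n\ge3$ numbers $a^1_{ij},\dots,a^n_{ij}$ sum to zero, so all of them vanish. Finally, $\varphi=w_{00}x_0^2$ vanishes at $(1;y)\in\mathcal L$. Thus $w=0$. □

**Remark 2.5.** Although it is not needed below, the argument identifies all valid choices of omitted blocks. For an arbitrary set $\mathcal F$ of pairs in $\mathcal K$, Propositions 2.3 and 2.4 both hold if, and only if, $N$ is square and nonsingular. (The $0\times0$ matrix counts as nonsingular.)

Indeed, the two proofs use nothing else about $\mathcal F$. Conversely, suppose that both conclusions hold. Then $|J_0|-n|\mathcal F|$ is the rank of $\mathcal G_{J_0}(\widetilde V\cdot\widetilde V^T)$. The choice in Definition 2.1 shows that this rank is $|J_0|-n|\mathcal I|$, so $N$ is square. If $N^Tb=0$ with $b\ne0$, then summing (2.5) with weights $b_i$ gives a nontrivial linear relation among retained entries, valid for every $R$. This contradicts the onto property.

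### 2.3 Facially reduced SDP relaxation

We first recall the points that appear in the theorem. The barycenter of the lifted partition matrices is

$$
\widehat Y=\frac1{|\mathcal M_m|}\sum_{X\in\mathcal M_m}(1;\operatorname{vec}X)(1;\operatorname{vec}X)^T.
$$

With $\hat m=(m_1,\dots,m_{k-1})^T$, the primal point of [8] is

$$
\widetilde R=\begin{bmatrix}1&0\\0&\frac1{n^2(n-1)}\big(n\operatorname{Diag}(\hat m)-\hat m\hat m^T\big)\otimes(nI_{n-1}-E_{n-1})\end{bmatrix}.
$$

For the dual point of [5], let $M_{\rm one}\in\mathbb S^k$ have ones in the positions $(i,i)$, $i\in\mathcal I$. Let $\widehat M_{\rm one}\in\mathbb S^k$ have ones in the positions $(i,k)$ and $(k,i)$, $i\in\mathcal I\setminus\{k\}$. All their other entries are zero. Set

$$
(T,S)=\begin{cases}
(E_k-I_k-\widehat M_{\rm one},\ |\mathcal I|\,M_{\rm one})&\text{if }k\notin\mathcal I,\\
(B,\ M_{\rm one})&\text{if }k\in\mathcal I\ne\mathcal K,\\
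(0,\ I_k)&\text{if }\mathcal I=\mathcal K,
\end{cases}
$$

and

$$
Q=T\otimes I_n+S\otimes(E_n-I_n),\qquad
\widetilde W=\beta\begin{bmatrix}\alpha&0\\0&2Q\end{bmatrix}.
$$

This is [5, (2.48)], with the case $\mathcal I=\emptyset$ absorbed in the first line.

**Theorem 2.6** ([5, Theorem 2.13])**.** *Let $k\ge3$, and let $m_1,\dots,m_k$ be positive integers with sum $n$.*

1. *Problem (2.4) has the same feasible set as the problem below, and*
$$
\begin{array}{rl}
\operatorname{cut}(m)\ge p^*_{\mathbf{SDP}}=\min&\frac12\operatorname{trace}(\widetilde V^TL_A\widetilde V)R\\
\text{s.t.}&\mathcal G_{\widehat J_{\mathcal I}}(\widetilde VR\widetilde V^T)=\mathcal G_{\widehat J_{\mathcal I}}(e_0e_0^T)\\
&R\succeq0.
\end{array}\tag{2.7}
$$

2. *The matrix $\widetilde R$ is positive definite and feasible for (2.7), and $\widetilde V\widetilde R\widetilde V^T=\widehat Y$. Problem (2.7) is Robinson regular, i.e., it is strictly feasible and its linear constraint map is onto.*

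3. *The dual of (2.7) is*
$$
\max\Big\{\tfrac12w_{00}\ :\ \widetilde V^T\mathcal G^*_{\widehat J_{\mathcal I}}(w)\widetilde V\preceq\widetilde V^TL_A\widetilde V\Big\}.\tag{2.8}
$$
*There are $\alpha_0<0<\beta_0$ such that $\widetilde w=\mathcal G_{\widehat J_{\mathcal I}}(\widetilde W)$ is strictly feasible for (2.8) whenever $\alpha\le\alpha_0$ and $\beta\ge\beta_0$.*

*Proof.* **Item 1:** The constraints of (2.7) are among those of (2.4). Conversely, let $R$ be feasible for (2.7), and put $Y=\widetilde VR\widetilde V^T$. Then $Y_{00}=1$, and $Y$ vanishes on $J_0$ by Proposition 2.3. We apply (2.3) three times.

- The first identity, with $p=ui$ and $v=u$, becomes $Y_{ui,ui}=Y_{ui,0}$. This is the arrow constraint.
- The two identities with $p=0$ now give $\sum_iY_{ui,ui}=1$ and $\sum_uY_{ui,ui}=m_i$. Since $Y_{ui,uj}=0$ for $i\neq j$, we get $\mathcal D_d(Y)=e$ and $\mathcal D_t(Y)=M$.
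- The second identity, with $p=ui$ and summed over $u$, gives $\sum_{u,v}Y_{ui,vj}=m_im_j$. Subtracting $\mathcal D_t(Y)=M$ leaves $\mathcal D_o(Y)=mm^T-M$.

So $R$ is feasible for (2.4).

For the bound, let $X\in\mathcal M_m$. By (2.2), $(1;\operatorname{vec}X)=\widetilde Vr$ for some $r$. No vertex lies in two sets, and no set of size one contains two vertices. Hence $rr^T$ is feasible for (2.7), and its objective value is $\frac12\operatorname{trace}AXBX^T$.

**Item 2:** The symmetric matrices $P=nM-mm^T$ and $C=nI_n-E_n$ have zero row sums and strictly negative off-diagonal entries. Deleting the last row and column of either one leaves a strictly diagonally dominant matrix with positive diagonal, which is positive definite. These two submatrices are the Kronecker factors in $\widetilde R$. Hence $\widetilde R\succ0$, and (1.1) gives

$$
\widetilde V\widetilde R\widetilde V^T=\begin{bmatrix}1&y^T\\y&yy^T+\frac1{n^2(n-1)}P\otimes C\end{bmatrix}.
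$$

Let $\delta_{ij}$ be the Kronecker delta. The entries of this matrix at $(0,ui)$, at $(ui,uj)$, and at $(ui,vj)$ with $u\ne v$ are, respectively,

$$
\frac{m_i}n,\qquad
\frac{m_im_j+P_{ij}}{n^2}=\frac{m_i\delta_{ij}}n,\qquad
\frac{m_im_j}{n^2}-\frac{P_{ij}}{n^2(n-1)}=\frac{m_i}{n}\cdot\frac{m_j-\delta_{ij}}{n-1}.
$$

For a uniformly random $X\in\mathcal M_m$, these are the probabilities that $X_{ui}=1$, that $X_{ui}=X_{uj}=1$, and that $X_{ui}=X_{vj}=1$. Therefore $\widetilde V\widetilde R\widetilde V^T=\widehat Y$. The displayed entries vanish on $J_0$, so $\widetilde R$ is feasible. Together with Proposition 2.4, this gives Robinson regularity.

**Item 3:** With multiplier $w/2$, the Lagrangian of (2.7) is

$$
\tfrac12w_{00}+\tfrac12\operatorname{trace}\Big(\widetilde V^T\big(L_A-\mathcal G^*_{\widehat J_{\mathcal I}}(w)\big)\widetilde VR\Big).
$$

Minimizing over $R\succeq0$ gives (2.8).

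The matrix $T$ vanishes on its diagonal and on the pairs in $\mathcal F$, while $S$ is diagonal and supported on $\mathcal I$. So $\widetilde W$ is supported on $\widehat J_{\mathcal I}$, and

$$
\widetilde V^T\mathcal G^*_{\widehat J_{\mathcal I}}(\widetilde w)\widetilde V=\beta H(\alpha),\qquad
H(\alpha):=\widetilde V^T\begin{bmatrix}\alpha&0\\0&Q\end{bmatrix}\widetilde V
=\begin{bmatrix}\alpha+y^TQy&h^T\\h&H_1\end{bmatrix},
$$

where $h$ and $H_1$ do not depend on $\alpha$. To prove that $H_1\prec0$, we first check that

$$
c^T(S-T)c\ \ge\ \sum_{i<k}c_i^2\qquad\text{for all }c\in\mathbb R^k\text{ with }e^Tc=0.\tag{2.9}
$$

- If $k\notin\mathcal I$, put $s=\sum_{i\in\mathcal I}c_i$. Then $c^TTc=-\|c\|^2-2c_ks$, and $c^TSc\ge s^2$ by the Cauchy–Schwarz inequality. So the left side of (2.9) is at least $\sum_{i<k}c_i^2+(c_k+s)^2$.
- If $k\in\mathcal I\neq\mathcal K$, then $c^TTc=c_k^2-\sum_{i<k}c_i^2$ and $c^TSc\ge c_k^2$.
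- If $\mathcal I=\mathcal K$, the left side is $\|c\|^2$.

Now let $Z\in\mathbb R^{(n-1)\times(k-1)}$ and $X=V_nZV_k^T$. By (1.1), we have $E_nX=0$, each row of $X$ sums to zero, and $Z$ is the leading submatrix of $X$. Applying (2.9) to the rows of $X$, we obtain

$$
(\operatorname{vec}Z)^TH_1\operatorname{vec}Z=(\operatorname{vec}X)^TQ\operatorname{vec}X=\operatorname{trace}X(T-S)X^T\le-\|Z\|_F^2.
$$

Thus $H_1\prec0$. Choose $\alpha_0<0$ so that the Schur complement $\alpha_0+y^TQy-h^TH_1^{-1}h$ is negative. Then $H(\alpha_0)\prec0$, so there is $\beta_0>0$ with $\beta_0H(\alpha_0)\prec\widetilde V^TL_A\widetilde V$. For all $\alpha\le\alpha_0$ and $\beta\ge\beta_0$,

$$
\beta H(\alpha)\preceq\beta H(\alpha_0)\preceq\beta_0H(\alpha_0)\prec\widetilde V^TL_A\widetilde V,
$$

which is the required strict feasibility. □

## 3 Conclusion

We have reproved the theorem of Li, Pong, Sun and Wolkowicz on the facially reduced **SDP** relaxation of **MC**, for every $k\geq3$ and all positive set sizes. The two properties of the restricted gangster set come from the identities (2.5) and (2.6), which lead to the systems $Nz=0$ and $N^Tb=0$ for one nonsingular incidence matrix. The other constraints then follow from row and column sums alone, with no use of positive semidefiniteness.
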